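\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\df}{\operatorname{df}}
\newcommand{\RSS}{\operatorname{RSS}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\od}{\overline{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{\bf Selection intervals in sparse-group boosting:\\ A short proof and a sharp constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sparse-group boosting, a ridge fit on a group of variables competes with the ridge fits on its individual members. The selection interval theorem of Obster and Heumann gives conditions under which the winner does not depend on the outcome. We derive it from one identity: the decrease in the residual sum of squares achieved by the group is a weighted sum of the decreases achieved by its members. Every condition in the theorem is a bound on the weights. For groups of full column rank this proves the whole original statement, with explicit mixing parameters and with one bound improved by a factor equal to the group size. For rank-deficient groups, the original criterion for selecting an individual variable is false. The same proof gives a corrected criterion with the best possible constant, and it gives all other assertions unchanged.
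\end{abstract}

\section{Introduction}
When covariates come in groups, such as the genes of a pathway or the levels of a factor, one may wish to select whole groups as well as single variables. The sparse group lasso does so by mixing two penalties \citep{simon2013}. \citet{obster2022} introduced a counterpart within model-based boosting \citep{buhlmann2007}. It builds on ridge boosting \citep{tutz2007} and on the calibration of base-learners by degrees of freedom \citep{hofner2011}, and it is implemented in the package \texttt{sgboost} \citep{obster2024}. Their main result, Theorem~2 of \citet{obster2022}, gives ranges of the tuning parameters in which a group is always, or never, preferred to its best member. The only earlier proof we know is theirs. It expresses a difference of residual sums of squares through a diagonal matrix plus a rank-one matrix built from the right singular vectors. It then bounds these quadratic forms from both sides by diagonal ones and compares their entries by differentiation.

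Here we measure each fit separately against the squared norm of the gradient of the loss. Since this quantity is additive over columns, the group and its members are linked by a scalar identity, and no comparison of matrices is needed. Measuring progress by the gradient is standard for greedy coordinate descent \citep{nutini2015}, which \citet{schulte2025} relate to block-wise boosting. For unpenalized regression, \citet{das2011} compare the $R^2$ of a set of variables with the sum of the individual $R^2$ values through the extreme eigenvalues. Our identity is a ridge version of that comparison.

We derive the identity in Section~\ref{sec:ridge} and state the theorem in Section~\ref{sec:intervals}. One constant in the original statement has to be changed for rank-deficient groups, as Section~\ref{sec:rank} shows. The proofs of the theorems are in Appendix~\ref{app}. None of the cited results is used in them.

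\subsection{Notation and general setup}
We consider one group, with design matrix $X\in\mathbb{R}^{n\times p}$ of rank $r$, non-zero columns $x_1,\dots,x_p$ and non-zero singular values $d_1,\dots,d_r$. The outcome $y\in\mathbb{R}^n$ is arbitrary. Following \citet{obster2022}, we write $\od_j=\norm{x_j}$ for the Euclidean norm of a column and
\[
d^-=\min_{i\le r}d_i^2,\qquad d^+=\max_{i\le r}d_i^2,\qquad
\od^-=\min_{j\le p}\od_j^2,\qquad \od^+=\max_{j\le p}\od_j^2 .
\]
The group has a ridge parameter $\mu\ge0$, which must be positive if $r<p$. Its hat matrix, residual sum of squares and degrees of freedom are
\begin{gather*}
H_\mu=X(X^TX+\mu I)^{-1}X^T,\\
\RSS(\mu)=\norm{y-H_\mu y}^2,\qquad \df(\mu)=\tr(2H_\mu-H_\mu^2).
\end{gather*}
The same formulas for the single column $x_j$ with parameter $\lambda_j\ge0$ define $\RSS(\lambda_j)$ and $\df(\lambda_j)$.

\subsection{Selection in model-based boosting}
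An $\mathcal{L}^2$ boosting step fits all base-learners to the current residuals, which play the role of $y$, and picks one with minimal RSS. Equivalently, it picks the largest of the \emph{gains}
\[
\Delta=\norm{y}^2-\RSS(\mu),\qquad \Delta_j=\norm{y}^2-\RSS(\lambda_j).
\]
Allowing ties, an individual variable or the group is preferred according as
\begin{alignat}{2}
\min_{j\le p}\RSS(\lambda_j)&\le\RSS(\mu),\qquad&\text{that is,}\quad \Delta&\le\max_{j\le p}\Delta_j,\tag{I}\label{I}\\
\min_{j\le p}\RSS(\lambda_j)&\ge\RSS(\mu),\qquad&\text{that is,}\quad \Delta&\ge\max_{j\le p}\Delta_j.\tag{G}\label{G}
\end{alignat}

\section{Ridge regression and preliminary results}\label{sec:ridge}
For $t>0$ put $\varphi_\mu(t)=(t+2\mu)/(t+\mu)^2$. The expressions
\begin{equation}\label{eq:phi}
\varphi_\mu(t)=\frac1{t+\mu}+\frac{\mu}{(t+\mu)^2},\qquad
t\,\varphi_\mu(t)=1-\Big(\frac{\mu}{t+\mu}\Big)^2
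\end{equation}
show that $\varphi_\mu(t)$ is decreasing and $t\,\varphi_\mu(t)$ is non-decreasing in $t$.

\begin{lemma}[Gain of a ridge fit]\label{lem}
For every $y$ there is a number $c>0$ with $\Delta=c\,\norm{X^Ty}^2$ and
\begin{equation}\label{eq:chain}
\frac{\df(\mu)}{r\,d^+}\;\le\;\varphi_\mu(d^+)\;\le\;c\;\le\;\varphi_\mu(d^-)\;\le\;\frac{\df(\mu)}{r\,d^-}.
\end{equation}
\end{lemma}

\begin{proof}
The singular value decomposition $X=\sum_{i\le r}d_iu_iv_i^T$ gives $H_\mu=\sum_i\frac{d_i^2}{d_i^2+\mu}u_iu_i^T$, and so $2H_\mu-H_\mu^2=\sum_i d_i^2\varphi_\mu(d_i^2)u_iu_i^T$. Put $a_i=d_i^2(u_i^Ty)^2\ge0$. As $\Delta=y^T(2H_\mu-H_\mu^2)y$,
\begin{equation}\label{eq:sums}
\Delta=\sum_{i=1}^r\varphi_\mu(d_i^2)\,a_i,\qquad
\norm{X^Ty}^2=\sum_{i=1}^r a_i,\qquad
\df(\mu)=\sum_{i=1}^r d_i^2\varphi_\mu(d_i^2).
\end{equation}
Let $c$ be the mean of the values $\varphi_\mu(d_i^2)$ with weights $a_i$, or any one of them if all $a_i$ vanish. The two inner inequalities hold because $\varphi_\mu$ is decreasing. The two outer ones hold because each of the $r$ terms of $\df(\mu)$ lies between $d^-\varphi_\mu(d^-)$ and $d^+\varphi_\mu(d^+)$.
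\end{proof}

For a single column the two ends of \eqref{eq:chain} coincide, and the lemma reads
\begin{equation}\label{eq:single}
\Delta_j=c_j\,(x_j^Ty)^2,\qquad c_j=\varphi_{\lambda_j}(\od_j^2)=\frac{\df(\lambda_j)}{\od_j^2}>0 .
\end{equation}
Since $\norm{X^Ty}^2=\sum_j(x_j^Ty)^2$, we obtain the announced identity.

\begin{corollary}[The group gain as a weighted sum]\label{cor}
We have
\[
\Delta=\sum_{j=1}^p\frac{c}{c_j}\,\Delta_j ,
\]
where all $\Delta_j\ge0$. Hence \eqref{I} holds if the weights $c/c_j$ sum to at most one, and \eqref{G} holds if each weight is at least one.
\end{corollary}

\section{Sparse group boosting}
\subsection{Definition and selection intervals}\label{sec:intervals}
Given a mixing parameter $\alpha\in\,]0,1[$, sparse group boosting chooses the ridge parameters so that
\begin{equation}\label{eq:mix}
\df(\lambda_j)=\alpha\quad\text{for all }j\le p,\qquad \df(\mu)=1-\alpha .
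\end{equation}
This is always possible: by \eqref{eq:phi} and \eqref{eq:sums}, the degrees of freedom fall continuously from the rank to zero as the ridge parameter runs through $]0,\infty[$.

\begin{theorem}[Selection intervals]\label{thm:main}
The following statements hold for every rank $r\le p$ and every $y\in\mathbb{R}^n$.
\begin{enumerate}
\item[(a)] Define $\alpha_1,\alpha_2\in\,]0,1[$ by
\[
\alpha_1=\frac{d^+}{d^++d^-},\qquad \alpha_2=\frac{\od^-}{\od^-+r\,d^+}.
\]
Under \eqref{eq:mix}, $\alpha\ge\alpha_1$ implies \eqref{I}, and $\alpha\le\alpha_2$ implies \eqref{G}.
\item[(b)] For arbitrary ridge parameters, \eqref{I} holds if
\[
\bigg[\forall_{l\le p}:\ \varphi_\mu(d^-)\le\frac{\varphi_{\lambda_l}(\od_l^2)}{p}\bigg]
\quad\text{or}\quad
\bigg[\forall_{l\le p}:\ \df(\mu)\le\frac rp\cdot\frac{\df(\lambda_l)\,d^-}{\od^+}\bigg].
\]
\item[(c)] For arbitrary ridge parameters, \eqref{G} holds if
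\[
\bigg[\forall_{l\le p}:\ \varphi_\mu(d^+)\ge\frac{\df(\lambda_l)}{\od_l^2}\bigg]
\quad\text{or}\quad
\bigg[\forall_{l\le p}:\ \varphi_\mu(d^+)\ge\varphi_{\lambda_l}(\od_l^2)\bigg].
\]
\end{enumerate}
\end{theorem}

The three parts correspond to the three assertions of Theorem~2 of \citet{obster2022}. Part (a) gives explicit values for the two mixing parameters whose existence is asserted there. Part (c) is their group criterion, unchanged. In place of the hypothesis of (b) they have\footnote{In the original, $l$ runs up to an undefined $k$, which we read as $p$, and the second bracket of \eqref{eq:orig} carries no quantifier. It must be required for all $l$. Indeed, for $X=I_2$, $y=x_2$, $\df(\mu)=1/2$, $\df(\lambda_1)=1$ and $\df(\lambda_2)=1/8$ it holds for $l=1$, while $\Delta=1/4$, $\Delta_1=0$ and $\Delta_2=1/8$.}
\begin{equation}\label{eq:orig}
\bigg[\forall_{l\le p}:\ \varphi_\mu(d^-)\le\frac{\varphi_{\lambda_l}(\od_l^2)}{r}\bigg]
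\quad\text{or}\quad
\bigg[\forall_{l\le p}:\ \df(\mu)\le\frac1r\cdot\frac{\df(\lambda_l)\,d^-}{\od^+}\bigg].
\end{equation}
For $r=p$ the first conditions agree, and the second condition of (b) admits a value of $\df(\mu)$ that is $p$ times as large. Thus Theorem~\ref{thm:main} contains the whole original theorem at full column rank. It also covers the second condition of \eqref{eq:orig} whenever $p\le r^2$.

For a scaled orthogonal group, $X^TX=d^2I_p$, we get $[\alpha_2,\alpha_1]=[\frac1{p+1},\frac12]$. This is the range that \citet{obster2022} recommend separately for such groups. Both ends are exact here, because all weights in Corollary~\ref{cor} equal $(1-\alpha)/(p\alpha)$. The outcome $y=x_1$ violates \eqref{G} if $\alpha>\frac1{p+1}$, and $y=x_1+\dots+x_p$ violates \eqref{I} if $\alpha<\frac12$.

\subsection{Selection in rank-deficient groups}\label{sec:rank}
For $r<p$, condition \eqref{eq:orig} does not imply \eqref{I}. Let $X=(x,x)$ for a unit vector $x$, and take $y=x$, $\mu=2$ and $\lambda_1=\lambda_2=3$. Then $r=1$, $d^-=2$ and $\od^+=1$. The hat matrices are $\frac12xx^T$ for the group and $\frac14xx^T$ for each column. Both conditions in \eqref{eq:orig} hold, since they read $\frac38\le\frac7{16}$ and $\frac34\le\frac78$. Nevertheless,
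\[
\RSS(\mu)=\tfrac14<\tfrac9{16}=\RSS(\lambda_1)=\RSS(\lambda_2).
\]
The original proof uses $\norm{z}_\infty^2\ge\norm{z}^2/r$, which is valid in $\mathbb{R}^r$, but the relevant vector $z=X^Ty$ has $p$ coordinates. The next result shows that our change of constants gives away nothing.

\begin{theorem}[Sharpness of the constants]\label{thm:sharp}
Let $1\le r\le\min(n,p)$ and $0<q<p$. There are a matrix $X\in\mathbb{R}^{n\times p}$ of rank $r$ with non-zero columns, an outcome $y$ and positive ridge parameters such that \eqref{I} fails although
\[
\forall_{l\le p}:\ \varphi_\mu(d^-)=\frac{\varphi_{\lambda_l}(\od_l^2)}{q}.
\]
If $r$ divides $p$, they can be chosen so that also
\[
\forall_{l\le p}:\ \df(\mu)=\frac rq\cdot\frac{\df(\lambda_l)\,d^-}{\od^+}.
\]
\end{theorem}

With $q=r$ we see that the first condition of \eqref{eq:orig} is insufficient for every pair $r<p$. With $q=r^2$ we see that the second is insufficient whenever $p>r^2$ is a multiple of $r$.

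\section{Conclusion, limitations and discussion}
All assertions of the selection interval theorem come down to the size of the weights in Corollary~\ref{cor}. The spectral formula for the RSS, the monotonicity of $\varphi_\mu$ and the comparison of a maximum with a mean already appear in the proof of \citet{obster2022}. The simplification lies in applying one scalar lemma to the group and to its columns alike. This removes the rank-one matrices, the matrix inequalities and the derivatives. The same lemma yields $\alpha_1$ and $\alpha_2$, whose existence the original proof infers without a computation.

Like the original, Theorem~\ref{thm:main} concerns selection by RSS between a group and its own members, and its conditions are sufficient only. Theorem~\ref{thm:sharp} is a worst-case statement, so a particular design may admit wider ranges of guaranteed selection.

\begin{thebibliography}{9}
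\bibitem[B\"uhlmann and Hothorn(2007)]{buhlmann2007}
B\"uhlmann, P. and Hothorn, T. (2007). Boosting algorithms: Regularization, prediction and model fitting. \emph{Statistical Science} 22, 477--505.

\bibitem[Das and Kempe(2011)]{das2011}
Das, A. and Kempe, D. (2011). Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. \emph{Proceedings of the 28th International Conference on Machine Learning}.

\bibitem[Hofner et~al.(2011)]{hofner2011}
Hofner, B., Hothorn, T., Kneib, T. and Schmid, M. (2011). A framework for unbiased model selection based on boosting. \emph{Journal of Computational and Graphical Statistics} 20, 956--971.

\bibitem[Nutini et~al.(2015)]{nutini2015}
Nutini, J., Schmidt, M., Laradji, I.~H., Friedlander, M. and Koepke, H. (2015). Coordinate descent converges faster with the Gauss-Southwell rule than random selection. arXiv:1506.00552.

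\bibitem[Obster and Heumann(2022)]{obster2022}
Obster, F. and Heumann, C. (2022). Sparse-group boosting: Unbiased group and variable selection. arXiv:2206.06344. Statements and numbering refer to the version of April 2024.

\bibitem[Obster and Heumann(2024)]{obster2024}
Obster, F. and Heumann, C. (2024). Sparse-group boosting with balanced selection frequencies: A simulation-based approach and R implementation. arXiv:2405.21037.

\bibitem[Schulte and R\"ugamer(2025)]{schulte2025}
Schulte, R. and R\"ugamer, D. (2025). Additive model boosting: New insights and path(ologie)s. arXiv:2503.05538.

\bibitem[Simon et~al.(2013)]{simon2013}
Simon, N., Friedman, J., Hastie, T. and Tibshirani, R. (2013). A sparse-group lasso. \emph{Journal of Computational and Graphical Statistics} 22, 231--245.

\bibitem[Tutz and Binder(2007)]{tutz2007}
Tutz, G. and Binder, H. (2007). Boosting ridge regression. \emph{Computational Statistics \& Data Analysis} 51, 6044--6059.
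\end{thebibliography}

\appendix
\section{Proofs of the theorems}\label{app}

\begin{proof}[Proof of Theorem~\ref{thm:main} (Selection intervals)]
We bound the weights in Corollary~\ref{cor} using \eqref{eq:chain} and \eqref{eq:single}.

(a) Under \eqref{eq:mix} we have $c_j=\alpha/\od_j^2$ and $\frac{1-\alpha}{rd^+}\le c\le\frac{1-\alpha}{rd^-}$. Since $\sum_j\od_j^2=\tr(X^TX)\le rd^+$,
\[
\sum_{j=1}^p\frac c{c_j}\le\frac{1-\alpha}{\alpha}\cdot\frac{d^+}{d^-},\qquad
\min_{j\le p}\frac c{c_j}\ge\frac{1-\alpha}{\alpha}\cdot\frac{\od^-}{r\,d^+}.
\]
The first bound is at most one for $\alpha\ge\alpha_1$, and the second is at least one for $\alpha\le\alpha_2$.

(b) The first condition gives $c\le\varphi_\mu(d^-)\le c_l/p$. The second gives $c\le\df(\mu)/(rd^-)\le\df(\lambda_l)/(p\,\od^+)\le c_l/p$. In both cases each of the $p$ weights is at most $1/p$.

(c) Both conditions say that $\varphi_\mu(d^+)\ge c_l$ for all $l$. As $c\ge\varphi_\mu(d^+)$, each weight is at least one.
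\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp} (Sharpness of the constants)]
Write $p=m_1+\dots+m_r$ with positive integers $m_i$, all equal if $r$ divides $p$. Take orthonormal vectors $e_1,\dots,e_r\in\mathbb{R}^n$. Let $X$ consist of $m_i$ copies of the column $e_i/\sqrt{m_i}$ for each $i$, and let $y=\sum_i\sqrt{m_i}\,e_i$. Then $x_j^Ty=1$ for all $j$. Moreover $XX^T=\sum_ie_ie_i^T$, so $d^-=d^+=1$, and \eqref{eq:chain} gives $c=\varphi_\mu(1)=\df(\mu)/r$.

Choose $\mu>0$ so large that $qc<1$. As $\od_j\le1$, there are $\lambda_j>0$ with $\df(\lambda_j)=qc\,\od_j^2$, which means $c_j=qc$. This is the first asserted equality. If the $m_i$ are equal, then $\od_l^2=\od^+$ for all $l$, and both sides of the second equality are $rc$. Finally, $\Delta=pc>qc=\Delta_j$ for every $j$, so \eqref{I} fails.
\end{proof}

\end{document}
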